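\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Joint Stability of Power Spectrum Signatures}
\author{Claude}
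\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The power spectrum signature attaches a probability measure on $\R$ to each vertex of a graph. Yacoubou Djima and Yim proved that a perturbation $\Delta$ of the $n\times n$ Laplacian moves one signature by at most $n\|\Delta\|$ in the $1$-Wasserstein distance. Estimates of Aleksandrov and Peller reduce the factor $n$ to the order $\log n$, which is optimal for a single signature. In this work, we bound the displacements $w_1,\dots,w_n$ of all the signatures together. We prove the Hoffman--Wielandt type inequality $\sum_x w_x^2\le(1+\log_2n)\|\Delta\|_F^2$, whose constant is exact when $n$ is a power of two. For the Schatten $p$-norm, we show that the best constant has order $\sqrt{\min(p,\log n)\log n}$, uniformly in $2\le p\le\infty$, and order $n^{1/p-1/2}$ for each fixed $1\le p<2$. As an application, a perturbation of size $\eps$ of a normalized Laplacian moves the average signature by $O(\eps\sqrt{\log(1/\eps)})$ as $\eps\to0$, whatever the size of the graph. Weighted graphs attain this rate.
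\end{abstract}

\maketitle

{\small{\it Keywords:} Power spectrum, Graph Laplacian, Wasserstein distance, Matrix perturbation theory, Schatten norms, Entropy}

\section{Introduction}

Many methods for learning on graphs and point clouds describe a vertex through the eigendecomposition of a Laplacian. Since the input is usually noisy, one needs to know how far such descriptions move when the Laplacian changes. Eigenvalues behave well. Weyl's inequality controls each one separately, and the Hoffman--Wielandt inequality \cite{HW} controls the sum of their squared displacements by the Frobenius norm of the perturbation. Eigenvectors, on the other hand, can change abruptly when eigenvalues are close.

Yacoubou Djima and Yim \cite{DY} proposed to describe a vertex by its \emph{power spectrum signature}, the spectral measure of its indicator function. The same measure is known in network science as the pointwise density of states \cite{DBB}, and the heat kernel signature \cite{SOG} is its Laplace transform. Write $\mu_f^H$ for the spectral measure of a unit vector $f$ under an $n\times n$ Hermitian matrix $H$. The main theorem of \cite{DY} is the operator norm estimate
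\begin{equation}\label{eq:source}
W_1(\mu_f^H,\mu_f^{H'})\le n\|H-H'\|,
\end{equation}
which needs no assumption on eigenvalue gaps.

The theory of operator Lipschitz functions gives more. By duality, a theorem of Aleksandrov and Peller \cite{AP} replaces $n$ in \eqref{eq:source} by $C(1+\log n)$, and this order cannot be lowered. These results play the role of Weyl's inequality, since they concern one signature and the perturbation that is worst for it. A learning algorithm, however, receives the signatures of all the vertices. This raises the question of how far a single perturbation can move all of them.

\subsection{Contribution and Organization}

We answer this question in every Schatten norm. In Section~\ref{sec:signatures}, we define the vector $w$ of displacements of the signatures of an orthonormal basis, and we recall what earlier results say about it.

Section~\ref{sec:stability} contains the main results. Theorem~\ref{thm:main} bounds the $\ell^p$-norm of $w$ by the Schatten $p$-norm of $H-H'$. Its case $p=2$ already shows that the right side of \eqref{eq:source} bounds the Euclidean norm of the whole vector $w$. Theorem~\ref{thm:free} removes the dependence on $n$ for normalized Laplacians, and Theorem~\ref{thm:sharp} provides matching lower bounds. For $p=\infty$, our upper bounds agree with those of \cite{AP} up to constants. For finite $p$ they are, to our knowledge, new.

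In Section~\ref{sec:applications}, we determine the worst-case average of the $k$ largest displacements for every $k$. In particular, the factor $\log n$ can occur at only a vanishing fraction of the vertices, and the correct factor for a typical vertex is $\sqrt{\log n}$. Three trace inequalities used in the proofs are established in Appendix~\ref{app}.

\section{Displacements of Power Spectrum Signatures}\label{sec:signatures}

\subsection{Preliminaries and Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_p$ for the $\ell^p$-norm of a vector. The Schatten norm $\|X\|_{S_p}$ is the $\ell^p$-norm of the singular values of $X$. Thus $\|X\|_{S_2}=\|X\|_F$ is the Frobenius norm, and $\|X\|_{S_\infty}=\|X\|$. The symbol $\log$ denotes the natural logarithm.

A weighted graph with adjacency matrix $A$ and invertible degree matrix $D$ has normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$, whose spectrum lies in $[0,2]$. The indicator function of a vertex $x$ is $\delta_x$.

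If orthogonal projections $Q_1,\dots,Q_k$ sum to $I$, the map $X\mapsto\sum_jQ_jXQ_j$ is called a \emph{pinching}. It is the average of the conjugations by the $k$ powers of the unitary $\sum_je^{2\pi\ii j/k}Q_j$. It therefore contracts every Schatten norm, and
\begin{equation}\label{eq:pinching}
X\le k\sum_jQ_jXQ_j\qquad\text{whenever }X\ge0.
\end{equation}

\subsection{Definitions \& Properties}

Let $H=\sum_{j=1}^N\lambda_jP_j$ be Hermitian, with distinct eigenvalues $\lambda_1<\dots<\lambda_N$ and eigenprojections $P_j$. The power spectrum $\mu_f^H$ of a unit vector $f$ is the probability measure with mass $\|P_jf\|^2$ at $\lambda_j$.

\begin{definition}[\emph{Displacement vector}]
Given Hermitian $H,H'\in\C^{n\times n}$ and an orthonormal basis $f_1,\dots,f_n$ of $\C^n$, the \emph{displacement vector} $w\in\R^n$ has entries
\[
w_x=W_1\big(\mu_{f_x}^H,\mu_{f_x}^{H'}\big).
\]
For the Laplacians of two graphs on the same vertex set, we always take $f_x=\delta_x$.
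\end{definition}

Let $\cG$ be the set of $C^1$ functions $g:\R\to\R$ with $|g'|\le1$. Kantorovich--Rubinstein duality \cite{San} and mollification give
\begin{equation}\label{eq:dual}
w_x=\sup_{g\in\cG}\ \ip{f_x}{(g(H')-g(H))f_x}.
\end{equation}
We differentiate the right side using the Daleckii--Krein formula.

\begin{fact}[{\cite[Theorem V.3.3]{Bha}}]\label{fact:DK}
If $g$ is $C^1$, then $H\mapsto g(H)$ is $C^1$ on the Hermitian matrices. Its derivative at $H$ in the direction $\Delta$ is
\[
T_g^H(\Delta)=\sum_jg'(\lambda_j)P_j\Delta P_j+\sum_{j\ne k}\frac{g(\lambda_j)-g(\lambda_k)}{\lambda_j-\lambda_k}P_j\Delta P_k .
\]
\end{fact}

Comparing blocks, we see that for every matrix $K$,
\begin{equation}\label{eq:comm}
T_g^H([H,K])=[g(H),K].
\end{equation}

\subsection{Connections to other stability estimates}

\subsubsection{The operator norm}
Aleksandrov and Peller \cite[(1.2)]{AP} proved that $\|g(H)-g(H')\|\le C(1+\log N)\|H-H'\|$ for $1$-Lipschitz $g$, and this order is sharp. They also proved the bound $C\eps(1+\log(2/\eps))$ when the spectra lie in $[0,2]$ and $\|H-H'\|\le\eps\le1$; see \cite[\S1]{AP}. By \eqref{eq:dual}, both bounds hold for $\max_xw_x$.

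\subsubsection{The Frobenius norm}
The classical inequality $\|g(H)-g(H')\|_F\le\|H-H'\|_F$ for $g\in\cG$ gives $w_x\le\|H-H'\|_F$. Dong, Benson and Bindel \cite[Theorem 4.2]{DBB} state the corresponding bound for the global density of states. Summing over $x$ yields $\sum_xw_x^2\le n\|H-H'\|_F^2$. We will replace this factor $n$ by $1+\log_2n$.

\subsubsection{Schatten norms}
Potapov and Sukochev \cite{PS} proved that $\|g(H)-g(H')\|_{S_p}\le C_p\|H-H'\|_{S_p}$ for $1<p<\infty$. Caspers, Montgomery-Smith, Potapov and Sukochev \cite{CMPS} showed that the best $C_p$ has order $p^2/(p-1)$. These theorems concern a single function $g$, whereas in \eqref{eq:dual} each vertex chooses its own. The difference matters: by Theorem~\ref{thm:sharp}, the best constant for $\|w\|_p$ is unbounded in $n$ for every $p$.

\section{Joint Stability of Power Spectra}\label{sec:stability}

For $2\le p\le\infty$ and real $N\ge1$, put
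\[
\kappa_p(N)=\sqrt{\log(eN)\,\min\{p,\log(eN)\}} .
\]

\begin{theorem}\label{thm:main}
For all Hermitian $H,H'\in\C^{n\times n}$ and every orthonormal basis $(f_x)$, we have
\begin{equation}\label{eq:HW}
\sum_{x=1}^nW_1\big(\mu_{f_x}^H,\mu_{f_x}^{H'}\big)^2\le(1+\log_2n)\,\|H-H'\|_F^2 .
\end{equation}
Moreover,
\begin{align}
\|w\|_p&\le8\,\kappa_p(n)\,\|H-H'\|_{S_p}&&\text{for }2\le p\le\infty,\label{eq:large}\\
\|w\|_p&\le\frac{4\,n^{1/p-1/2}}{1-2^{1/2-1/p}}\,\|H-H'\|_{S_p}&&\text{for }1\le p<2.\label{eq:small}
\end{align}
\end{theorem}

When the spectra are bounded, the dimension can be replaced by the inverse size of the perturbation.

\begin{theorem}\label{thm:free}
Let $2\le p\le\infty$, $\eps>0$ and $\nu=\min\{n,1+1/\eps\}$. Suppose that the spectra of $H$ and $H'$ lie in $[0,2]$ and that $n^{-1/p}\|H-H'\|_{S_p}\le\eps$. Then
\[
n^{-1/p}\|w\|_p\le26\,\eps\,\kappa_p(\nu).
\]
\end{theorem}

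\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $n$ is a power of two, the constant $1+\log_2n$ in \eqref{eq:HW} cannot be decreased.
\item[(b)] Let $n\ge16$, $0<\eps\le1$, $\nu=\min\{n,1+1/\eps\}$ and $1\le u\le\log(e\nu)$. There are two weighted graphs on the same $n$ vertices whose normalized Laplacians satisfy $\|L-L'\|\le\eps$, and for which at least $e^{-u}n/4$ vertices have
\[
w_x\ge c\,\eps\sqrt{u\log(e\nu)} .
\]
\item[(c)] For $n\ge2$ and $1\le p<2$, the constant in \eqref{eq:small} cannot be taken smaller than $c\,n^{1/p-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $u=\min\{p,\log(e\nu)\}$ in part (b) gives $n^{-1/p}\|w\|_p\ge\frac{c}{2e}\,\eps\,\kappa_p(\nu)$, while $n^{-1/p}\|L-L'\|_{S_p}\le\eps$. So Theorem~\ref{thm:free} is optimal up to an absolute constant, simultaneously in $n$, $p$ and $\eps\le1$, even for the vertex signatures of weighted graphs. The choice $\eps=1/n$ shows the same for \eqref{eq:large}.
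\end{remark}

\begin{remark}
Every unit vector belongs to an orthonormal basis. Since $\|X\|_F^2\le n\|X\|^2$ and $1+\log_2n\le n$, inequality \eqref{eq:HW} contains \eqref{eq:source} in every dimension.
\end{remark}

The proof of the upper bounds has two steps. We first write $T_g^H$ as an average over random ways of cutting the spectrum, with a distribution that does not depend on $g$. This allows each vertex to keep its own test function. We then charge the displacement caused by each cut to the entropy that the cut creates.

\subsection{Reduction to cuts of the spectrum}\label{subsec:cuts}

In this subsection and the next, fix $H=\sum_{j=1}^N\lambda_jP_j$, a Hermitian matrix $\Delta$, and an orthonormal basis $(f_x)$.

A \emph{cutting order} is an ordering of the $N-1$ gaps $(\lambda_i,\lambda_{i+1})$. Its first $m$ gaps divide the spectrum into $m+1$ groups, and we call the spectral projections of these groups \emph{blocks}. Let $\cE_m$ be the pinching by these blocks. Thus $\cE_0$ is the identity map, and $\cE:=\cE_{N-1}$ is the pinching by $P_1,\dots,P_N$. Step $m$ splits one block as $Q_m=Q_m'+Q_m''$, so that
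\[
\cD_mX:=\cE_{m-1}X-\cE_mX=Q_m'XQ_m''+Q_m''XQ_m' .
\]
The map $\cD_m$ retains $P_jXP_k$ exactly when $\lambda_j$ and $\lambda_k$ are first separated at step $m$. Hence $\cE,\cD_1,\dots,\cD_{N-1}$ are mutually orthogonal projections for the Frobenius inner product, and their sum is the identity. For a unit vector $f$, define
\[
v^0(f)=\sum_j|\ip{f}{P_j\Delta P_jf}|,\qquad v^1(f)=\sum_m|\ip{f}{(\cD_m\Delta)f}|,\qquad v(f)=v^0(f)+v^1(f).
\]
We write $v^0,v^1,v\in\R^n$ for the vectors of values at $f_1,\dots,f_n$.

The random order in the next lemma is the one generated by a one-dimensional Mondrian process \cite{RT}.

\begin{lemma}\label{lem:cuts}
There is a random cutting order, whose law depends only on $H$, such that for all $g_1,\dots,g_n\in\cG$ and $1\le p\le\infty$,
\[
\Big\|\big(\ip{f_x}{T_{g_x}^H(\Delta)f_x}\big)_x\Big\|_p\le\mathbb{E}\|v\|_p .
\]
\end{lemma}

\begin{proof}
Give the gaps independent exponential clocks with rates $\lambda_{i+1}-\lambda_i$, and cut them in the order in which the clocks ring. For $j\le i<k$, the probability that gap $i$ is the first to separate $\lambda_j$ from $\lambda_k$ is $(\lambda_{i+1}-\lambda_i)/(\lambda_k-\lambda_j)$.

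For $g\in\cG$, let $s_m\in[-1,1]$ be the difference quotient of $g$ across the gap cut at step $m$. The expectation of this quotient at the step that separates $\lambda_j$ from $\lambda_k$ is
\[
\sum_{i=j}^{k-1}\frac{\lambda_{i+1}-\lambda_i}{\lambda_k-\lambda_j}\cdot\frac{g(\lambda_{i+1})-g(\lambda_i)}{\lambda_{i+1}-\lambda_i}=\frac{g(\lambda_k)-g(\lambda_j)}{\lambda_k-\lambda_j}.
\]
Therefore $T_g^H(\Delta)=\sum_jg'(\lambda_j)P_j\Delta P_j+\mathbb{E}\sum_ms_m\cD_m\Delta$. It follows that $|\ip{f_x}{T_g^H(\Delta)f_x}|\le\mathbb{E}\,v(f_x)$ for every $g\in\cG$, and convexity of the norm finishes the proof.
\end{proof}

\subsection{Stability rates}\label{subsec:rates}

We now fix an arbitrary cutting order and bound $\|v\|_p$. Since $|\cE\Delta|=\sum_j|P_j\Delta P_j|$, the diagonal part satisfies
\begin{equation}\label{eq:diag}
v^0(f)\le\ip{f}{|\cE\Delta|f}\le\|(\cE\Delta)f\|,\qquad\|v^0\|_p\le\|\cE\Delta\|_{S_p}\le\|\Delta\|_{S_p}.
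\end{equation}
For the bound on $\|v^0\|_p$, we applied the pinching in the basis $(f_x)$ to $|\cE\Delta|$.

\begin{lemma}\label{lem:onecut}
Let $f$ be a unit vector, $a=\|Q_m'f\|^2$ and $b=\|Q_m''f\|^2$. Put $c_m(f)=4ab/(a+b)$, with $c_m(f)=0$ if $a+b=0$. Then
\[
|\ip{f}{(\cD_m\Delta)f}|\le\sqrt{c_m(f)}\;\|(\cD_m\Delta)f\|\qquad\text{and}\qquad\sum_mc_m(f)\le\log_2N .
\]
\end{lemma}

\begin{proof}
Let $z=\ip{f}{Q_m'\Delta Q_m''f}$, so that $\ip{f}{(\cD_m\Delta)f}=2\re z$. The Cauchy--Schwarz inequality gives both $|z|^2\le a\|Q_m'\Delta Q_m''f\|^2$ and $|z|^2\le b\|Q_m''\Delta Q_m'f\|^2$. Multiplying by $b$ and $a$ respectively and adding, we get $(a+b)|z|^2\le ab\|(\cD_m\Delta)f\|^2$. As $z=0$ when $a+b=0$, this proves the first claim.

The binary entropy in bits satisfies the standard bound $h_2(t)\ge4t(1-t)$. Indeed,
\[
1-h_2\Big(\frac{1+s}2\Big)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)\log2}\le s^2\qquad(|s|\le1),
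\]
because the coefficients sum to one. Hence $c_m(f)\le(a+b)h_2(a/(a+b))$. The right side is the increase, at step $m$, of the Shannon entropy of the block masses $\|Qf\|^2$. This entropy starts at $0$, and its final value is at most $\log_2N$.
\end{proof}

\begin{proposition}\label{prop:two}
We have $\|v\|_2^2\le(1+\log_2N)\|\Delta\|_F^2$.
\end{proposition}

\begin{proof}
By \eqref{eq:diag}, Lemma~\ref{lem:onecut} and the Cauchy--Schwarz inequality,
\[
v(f)^2\le(1+\log_2N)\Big(\|(\cE\Delta)f\|^2+\sum_m\|(\cD_m\Delta)f\|^2\Big).
\]
Summed over the basis, the last bracket becomes $\|\cE\Delta\|_F^2+\sum_m\|\cD_m\Delta\|_F^2=\|\Delta\|_F^2$.
\end{proof}

For $p>2$, we replace orthogonality by a function that is monotone along the cuts, in the spirit of Burkholder's method for martingale transforms \cite{Bur}. For $1<q<2$, a positive definite $\rho$ and a Hermitian $Y$, let
\[
\Ent(\rho)=-\Tr\rho\log\rho,\qquad\Psi(\rho,Y)=\Tr\rho^q-\re\Tr(\rho+\ii Y)^q .
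\]
The spectrum of $\rho+\ii Y$ lies in the open right half-plane, and we use the principal branch of the power. The use of $\re z^q$ is borrowed from classical proofs of M.~Riesz's theorem on conjugate functions; see \cite{Pic}, and \cite{Ran} for related arguments with operators.

\begin{proposition}\label{prop:large}
For $2\le p\le\infty$, we have $\|v\|_p\le8\kappa_p(N)\|\Delta\|_{S_p}$.
\end{proposition}

\begin{proof}
By \eqref{eq:diag} we may assume $N\ge2$, and by continuity in $p$ we may assume $2<p<\infty$. Put
\[
q=\frac p{p-1},\qquad h=\log N,\qquad b=\min\{p-1,h\}.
\]
Choose $a_x\ge0$ with $\sum_xa_x^q=1$ and $\sum_xa_xv^1(f_x)=\|v^1\|_p$. For suitable signs $\zeta_{x,m}=\pm1$, we then have
\begin{equation}\label{eq:Y0}
\|v^1\|_p=\Tr(\Delta Y_0)\le\|\Delta\|_{S_p}\|Y_0\|_{S_q},\qquad Y_0=\sum_{x,m}a_x\zeta_{x,m}\cD_m(f_xf_x^*).
\end{equation}
To work with positive definite matrices, take $0<\eta<1$ and set
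\[
\sigma_x=(1-\eta)f_xf_x^*+\frac\eta nI,\qquad\rho=\sum_xa_x\sigma_x,\qquad Y=(1-\eta)Y_0 .
\]
Then $\sum_x\sigma_x=I$ and $\cE Y=0$. Since $\cD_mI=0$, we also have $\cD_mY=\sum_xa_x\zeta_{x,m}\cD_m\sigma_x$.

Fix $\theta>0$. If $\mathcal{A}$ is a convex combination of unitary conjugations, define
\[
F(\mathcal{A})=\Psi(\mathcal{A}\rho,\theta\mathcal{A}Y)-2\Tr(\mathcal{A}\rho)^q+q(q-1)\theta^2\sum_xa_x^q\,\Ent(\mathcal{A}\sigma_x).
\]
We claim that $F(\cE_{m-1})\le F(\cE_m)$ for every $m$. Let $\mathcal{A}_t=\cE_m+t\cD_m$ for $|t|\le1$. Conjugation by the unitary $U=I-2Q_m'$ fixes $\cE_mX$ and changes the sign of $\cD_mX$. Hence $\mathcal{A}_t$ is a convex combination of $\cE_{m-1}$ and $U\cE_{m-1}(\cdot)U$, and $F(\mathcal{A}_t)$ is an even function of $t$.

Let $\Gamma$ and $\Lambda$ be the Hessians of $-\Ent$ and $\Tr(\cdot)^q$, as in Appendix~\ref{app}. By Lemma~\ref{lem:hessian}, the second derivative of $\Psi(\mathcal{A}_t\rho,\theta\mathcal{A}_tY)$ is at most $2\Lambda_{\mathcal{A}_t\rho}(\cD_m\rho)+\theta^2\Lambda_{\mathcal{A}_t\rho}(\cD_mY)$. Therefore
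\[
\frac{d^2}{dt^2}F(\mathcal{A}_t)\le\theta^2\Big(\Lambda_{\mathcal{A}_t\rho}(\cD_mY)-q(q-1)\sum_xa_x^q\,\Gamma_{\mathcal{A}_t\sigma_x}(\cD_m\sigma_x)\Big).
\]
The matrices $\mathcal{A}_t\sigma_x$ are positive definite and sum to $I$. Lemma~\ref{lem:subadd}, with $B_x=\zeta_{x,m}\cD_m\sigma_x$, thus shows that the right side is at most zero. An even concave function is largest at $0$, so $F(\mathcal{A}_1)\le F(\mathcal{A}_0)$. This is the claim.

It follows that $F(\cE_0)\le F(\cE)$. Since $\Psi(\cE\rho,0)=0$ and $\Ent(\sigma_x)\ge0$, we obtain
\begin{equation}\label{eq:telescope}
\Psi(\rho,\theta Y)\le2\big(\Tr\rho^q-\Tr(\cE\rho)^q\big)+q(q-1)\theta^2\sum_xa_x^q\,\Ent(\cE\sigma_x).
\end{equation}
By \eqref{eq:pinching} and the operator monotonicity of $t^{q-1}$ \cite[Chapter V]{Bha},
\[
\Tr\rho^q\le N^{q-1}\Tr\big(\rho\,(\cE\rho)^{q-1}\big)=N^{q-1}\Tr(\cE\rho)^q .
\]
As $1-N^{1-q}\le\min\{1,(q-1)h\}=(q-1)b$, the first term on the right of \eqref{eq:telescope} is at most $2(q-1)b\Tr\rho^q$. By Lemma~\ref{lem:lower}, the left side is at least $\frac{q-1}2(\theta^q\|Y\|_{S_q}^q-\Tr\rho^q)$.

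Now divide by $(q-1)/2$ and let $\eta\to0$. We have $\Tr\rho^q\to1$. Each $\cE\sigma_x$ tends to a positive semidefinite matrix of trace one and rank at most $N$, whose entropy is at most $h$. Since $q\le2$, this gives
\[
\big(\theta\|Y_0\|_{S_q}\big)^q\le1+4b+4\theta^2h .
\]
The right side is at least $1$, so it also bounds $\theta\|Y_0\|_{S_q}$. The choice $\theta^2=(1+4b)/(4h)$ yields $\|Y_0\|_{S_q}\le4\sqrt{h(1+4b)}$. Finally, the Cauchy--Schwarz inequality gives
\[
8\kappa_p(N)=4\sqrt{(h+1)\big((1+4b)+3\big)}\ge4\sqrt{h(1+4b)}+4\sqrt3 ,
\]
and the result follows from \eqref{eq:diag} and \eqref{eq:Y0}.
\end{proof}

For $p<2$, it is enough to group the cuts according to the rank of the block that they split.

\begin{proposition}\label{prop:small}
For $1\le p<2$ and $\beta=1/p-1/2$, we have $\|v\|_p\le4n^\beta(1-2^{-\beta})^{-1}\|\Delta\|_{S_p}$.
\end{proposition}

\begin{proof}
Say that step $m$ has level $j$ if $2^{j-1}<\rank Q_m\le2^j$. Here $1\le j\le\lceil\log_2n\rceil$. Fix $j$, and let $v^{1,j}$ be the part of $v^1$ coming from the steps of level $j$.

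Any two blocks are nested or orthogonal. So the maximal blocks $Q$ among those split at level $j$ are pairwise orthogonal. Let $\mathcal{C}_Q$ be the set of steps of level $j$ with $Q_m\le Q$. Their blocks form a chain, since two orthogonal ones would have total rank greater than $2^j$. At each of these steps, one of the two parts has rank at most $2^{j-1}$, and the later blocks of the chain must lie in the other part. These small parts are therefore pairwise orthogonal. From $4ab/(a+b)\le4\min\{a,b\}$, we conclude that $\sum_{m\in\mathcal{C}_Q}c_m(f)\le4\|Qf\|^2$.

Put $e_Q(f)=\sum_{m\in\mathcal{C}_Q}\|(\cD_m\Delta)f\|^2$ and $b_Q^2=\sum_xe_Q(f_x)$, and discard the blocks with $b_Q=0$. We have $b_Q\le\|Q\Delta Q\|_F\le\|Q\Delta Q\|_{S_p}$, so $B:=\sum_Qb_Q^p\le\|\Delta\|_{S_p}^p$. By Lemma~\ref{lem:onecut} and two applications of the Cauchy--Schwarz inequality,
\[
v^{1,j}(f)\le2\sum_Q\|Qf\|\sqrt{e_Q(f)}\le2\Big(\sum_Qb_Q^{2-p}\|Qf\|^2\Big)^{1/2}\Big(\sum_Qb_Q^{p-2}e_Q(f)\Big)^{1/2}.
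\]
The second bracket sums to $B$ over the basis. Let $r=p/(2-p)\ge1$. By Jensen's inequality, the $r$-th power of the first bracket sums to at most $\sum_Qb_Q^p\rank Q\le2^jB$. H\"older's inequality with $\frac1p=\frac1{2r}+\frac12$ now gives $\|v^{1,j}\|_p\le2\cdot2^{j\beta}\|\Delta\|_{S_p}$. The sum of these bounds over $j$ is at most $2\sqrt2\,n^\beta(1-2^{-\beta})^{-1}\|\Delta\|_{S_p}$, and we add \eqref{eq:diag}.
\end{proof}

We can now pass from derivatives to finite perturbations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=H'-H$ and fix $g_1,\dots,g_n\in\cG$. By Fact~\ref{fact:DK},
\[
\ip{f_x}{(g_x(H')-g_x(H))f_x}=\int_0^1\ip{f_x}{T_{g_x}^{H+t\Delta}(\Delta)f_x}\,dt .
\]
Each matrix $H+t\Delta$ has at most $n$ distinct eigenvalues. So Lemma~\ref{lem:cuts}, combined with Proposition~\ref{prop:two}, \ref{prop:large} or \ref{prop:small}, bounds the $\ell^p$-norm of the integrand by the asserted quantity for every $t$. The integral obeys the same bound. It remains to take the supremum over each $g_x$ separately and to use \eqref{eq:dual}.
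\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $\nu=n$, we apply \eqref{eq:large}. Otherwise, cover $[0,2]$ by $\lceil1/\eps\rceil\le\nu$ intervals of length $2\eps$. Round the eigenvalues of $H$ and $H'$ to the midpoints of these intervals, keeping the eigenvectors, to obtain matrices $G$ and $G'$. Rounding moves every power spectrum by at most $\eps$, so the displacement vector $\tilde w$ of $G,G'$ satisfies $w_x\le\tilde w_x+2\eps$. We also have $\|G-G'\|_{S_p}\le3\eps n^{1/p}$.

Consider the $2n\times2n$ matrices
\[
\widehat H=\begin{pmatrix}G&0\\0&G'\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad\widehat\Delta=[\widehat H,J]=\begin{pmatrix}0&G-G'\\G-G'&0\end{pmatrix},
\]
and the orthonormal basis $f_x^\pm=(f_x,\pm f_x)/\sqrt2$. By \eqref{eq:comm},
\[
\ip{f_x^\pm}{T_g^{\widehat H}(\widehat\Delta)f_x^\pm}=\pm\ip{f_x}{(g(G)-g(G'))f_x}.
\]
The matrix $\widehat H$ has at most $\nu$ distinct eigenvalues. Lemma~\ref{lem:cuts}, Proposition~\ref{prop:large} and \eqref{eq:dual} therefore give
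\[
2^{1/p}\|\tilde w\|_p\le8\kappa_p(\nu)\|\widehat\Delta\|_{S_p}=8\kappa_p(\nu)\,2^{1/p}\|G-G'\|_{S_p}.
\]
Hence $n^{-1/p}\|w\|_p\le(2+24\kappa_p(\nu))\eps\le26\,\eps\,\kappa_p(\nu)$.
\end{proof}

\subsection{Optimality of the rates}\label{subsec:sharp}

Parts (a) and (b) of Theorem~\ref{thm:sharp} use a weighted hypercube. Let $X_i$ be the operator on functions on $\{\pm1\}^d$ that flips the $i$-th coordinate. For $R\ge6$, put
\[
A=\sum_{i=1}^d\alpha_iX_i,\qquad\alpha_i=R^{i-d-1},\qquad\Sigma_i=\sum_{j<i}\alpha_j\le\frac{\alpha_i}{R-1}.
\]
The $X_i$ commute. For each $s\in\{\pm1\}^d$, they have a joint eigenvector with eigenvalues $s_1,\dots,s_d$, on which $A$ has the eigenvalue $\lambda_s=\sum_i\alpha_is_i$. If $i$ is the last index at which $s$ and $s'$ differ, then $|\lambda_s-\lambda_{s'}|\ge2(\alpha_i-\Sigma_i)\ge R^{-d}$.

For a vertex $x\in\{\pm1\}^d$, define $g_x$ on the spectrum of $A$ by
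\begin{equation}\label{eq:gx}
g_x(\lambda_s)=\sum_ix_i\alpha_is_i,\qquad\text{so that}\qquad g_x(A)=\sum_ix_i\alpha_iX_i .
\end{equation}
Since $|g_x(\lambda_s)-g_x(\lambda_{s'})|\le2(\alpha_i+\Sigma_i)$, the Lipschitz constant of $g_x$ is at most $R/(R-2)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $n=2^d$, let $Z_i$ be multiplication by the $i$-th coordinate, and put $\Delta=I+\sum_iZ_i$. Then $\|\Delta\|_F^2=n(d+1)$. Given $K>R/(R-2)$, extend $g_x$ to a $C^1$ function with $|g_x'|\le K$ everywhere and $g_x'=1$ at each eigenvalue.

The operator $Z_i$ anticommutes with $X_i$ and commutes with the other $X_j$. So it only connects eigenvectors whose labels differ in the $i$-th entry alone, and the difference quotient of $g_x$ for such a pair is $x_i$. Thus $T_{g_x}^A(\Delta)=I+\sum_ix_iZ_i$, whose diagonal entry at $x$ is $d+1$. For the pair $A,A+t\Delta$, we deduce from \eqref{eq:dual} that $\liminf_{t\downarrow0}w_x/t\ge(d+1)/K$ at every vertex. Consequently,
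\[
\liminf_{t\downarrow0}\frac{\sum_xw_x^2}{\|t\Delta\|_F^2}\ge\frac{d+1}{K^2}.
\]
Now let $R\to\infty$ and $K\to1$.
\end{proof}

The perturbation in this proof is essentially the endpoint of a random walk. To control its operator norm, we stop the walk.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take $R=6$, so that $\|A\|\le1/5$, and put
\[
\ell=\log(e\nu),\qquad d=\max\{1,\lfloor\tfrac16\log\nu\rfloor\},\qquad M=1+\big\lceil\sqrt{3d/u}\,\big\rceil .
\]
Then $u\le\ell\le13d$, and so $2\le M\le2+\sqrt{3d/u}\le9\sqrt{d/u}$. Using also $216<e^6$ and $n\ge16$, we have
\begin{equation}\label{eq:param}
\frac dM\ge\frac{\sqrt{du}}9\ge\max\Big\{\frac19,\frac{\sqrt{\ell u}}{33}\Big\},\qquad216^d\le216\,\nu\le\frac{432}\eps,\qquad2^{d+3}\le n .
\end{equation}

\emph{Step 1: the perturbation.}
For $y\in\{\pm1\}^d$, let $\tau(y)$ be the first $i$ with $|y_1+\dots+y_i|=M$, and let $\tau(y)=\infty$ if there is none. Let $V_i$ be multiplication by $y_i\mathbf{1}_{\tau(y)\ge i}$, and put $V=M^{-1}\sum_iV_i$. Then $\|V\|\le1$.

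Call a vertex $x$ \emph{surviving} if $\tau(x)=\infty$. Let $\phi=\pi/(2M)\le\pi/4$, and let $y$ be uniformly random. Since $\cos(\phi M)=0$, induction on $i$ gives
\[
\mathbb{E}\big[\cos(\phi(y_1+\dots+y_i))\mathbf{1}_{\tau(y)>i}\big]=\cos^i\phi .
\]
The fraction of surviving vertices is therefore at least $\cos^d\phi\ge e^{-d\phi^2}\ge e^{-u}$.

\emph{Step 2: the first-order term.}
Let $\mathcal{M}_i$ be the space of matrices that anticommute with $X_i$ and commute with every $X_j$ for $j>i$. It contains $V_i$, because the event $\tau\ge i$ depends only on $y_1,\dots,y_{i-1}$. The map $K\mapsto[A,K]$ preserves $\mathcal{M}_i$, and on this space
\[
\|[A,K]\|=\Big\|2\alpha_iX_iK+\sum_{j<i}\alpha_j[X_j,K]\Big\|\ge2(\alpha_i-\Sigma_i)\|K\| .
\]
The map is thus invertible on $\mathcal{M}_i$. So $V_i=[A,K_i]$ for some $K_i\in\mathcal{M}_i$ with $\|K_i\|\le1/(2(\alpha_i-\Sigma_i))$. If $g$ is any $C^1$ extension of $g_x$, then \eqref{eq:comm} and \eqref{eq:gx} give
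\[
\|T_g^A(V_i)-x_iV_i\|=\Big\|\sum_{j<i}(x_j-x_i)\alpha_j[X_j,K_i]\Big\|\le\frac{2\Sigma_i}{\alpha_i-\Sigma_i}\le\frac12 .
\]
For a surviving vertex $x$, the diagonal entry of $x_iV_i$ at $x$ is $1$ for every $i$. Hence
\[
\ip{\delta_x}{T_g^A(V)\delta_x}\ge\frac d{2M}.
\]

\emph{Step 3: the remainder.}
Put $\gamma=6^{-d}$. Extend $g_x$ to a continuous function $g^0$ that is constant within distance $\gamma/4$ of each eigenvalue, vanishes outside $[-1,1]$, and is affine on the remaining intervals. Then $g^0$ is $3$-Lipschitz and $|g^0|\le1/5$. Fix a smooth probability density $\chi$ supported in $[-1/4,1/4]$, and let $g$ be the convolution of $g^0$ with $\gamma^{-1}\chi(\cdot/\gamma)$. This is again a $3$-Lipschitz extension of $g_x$. Writing $g(\lambda)=\int\hat g(\xi)e^{\ii\xi\lambda}d\xi$, we have
\[
\int\xi^2|\hat g(\xi)|\,d\xi\le\|g^0\|_{L^1}\int\xi^2|\hat\chi(\gamma\xi)|\,d\xi\le C_0\gamma^{-3}
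\]
for an absolute constant $C_0\ge1$. By Duhamel's formula, the second derivative of $t\mapsto e^{\ii\xi(A+tV)}$ has norm at most $\xi^2$. It follows that
\[
\|g(A+tV)-g(A)-tT_g^A(V)\|\le C_0\,216^dt^2 .
\]
Take $t=\eps/(36\cdot432\,C_0)$. By \eqref{eq:param}, the right side is at most $t/36\le td/(4M)$. Testing \eqref{eq:dual} with $g/3$, we find that every surviving vertex satisfies
\begin{equation}\label{eq:cube}
W_1\big(\mu_{\delta_x}^A,\mu_{\delta_x}^{A+tV}\big)\ge\frac{td}{12M}.
\end{equation}

\emph{Step 4: the graphs.}
Add two coordinates to the cube, with flips $X'$ and $X''$, and consider
\[
\mathsf{A}_t=A+\big(2I+\tfrac t2V\big)X'+\big(I-\tfrac t2V\big)X'' ,
\]
where $A$ and $V$ act on the first $d$ coordinates. This is the adjacency matrix of a hypercube with positive edge weights. Every degree equals $k=3+\sum_i\alpha_i\in[3,4]$. The normalized Laplacian is $L_t=I-\mathsf{A}_t/k$, and $\|L_t-L_0\|\le t\le\eps$.

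On the four joint eigenspaces of $X'$ and $X''$, the matrix $\mathsf{A}_t$ acts as $A\pm3I$ and $A\pm(I+tV)$. The power spectrum of a vertex $(x,z)$, $z\in\{\pm1\}^2$, under $\mathsf{A}_t$ is the average of the power spectra of $\delta_x$ under these four matrices. For both $\mathsf{A}_0$ and $\mathsf{A}_t$, the four measures are supported within distance $1/2$ of $\pm3$ and $\pm1$ respectively. Since $W_1$ is the $L^1$-distance between distribution functions, the distance between the two averages is the average of the four distances. Rescaling by $1/k$ and using \eqref{eq:param} and \eqref{eq:cube}, we get for the pair $L_0,L_t$ and every surviving $x$
\[
w_{(x,z)}\ge\frac1{16}\cdot\frac{td}{12M}\ge c\,\eps\sqrt{\ell u}.
\]

Finally, take $\lfloor n/2^{d+3}\rfloor$ disjoint copies of this pair of graphs. They occupy between $n/4$ and $n/2$ vertices. Place the same complete graph on the remaining vertices in both graphs. By Step 1, the last bound holds at no fewer than $e^{-u}n/4$ vertices.
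\end{proof}

For $p<2$, we use the classical device of a lacunary spectrum, which turns difference quotients into a triangular truncation; see \cite{Dav}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
By padding with zero blocks, it suffices to treat the case where $n$ is a power of two. Let $H$ be diagonal with entries $\lambda_j=R^j$, and let all the entries of $\Delta$ equal $1/n$, so that $\|\Delta\|_{S_p}=1$. Take $f_x(j)=\omega_jh_{xj}/\sqrt n$, where $(h_{xj})$ is a Hadamard matrix and $\omega_j=\pm1$.

Given signs $\zeta_2,\dots,\zeta_n$, choose $g\in\cG$ with derivative zero at the eigenvalues and difference quotient $\zeta_k/2$ across $(\lambda_{k-1},\lambda_k)$. As $R\to\infty$, its difference quotient between $\lambda_j$ and $\lambda_k$ tends to $\zeta_k/2$ for all $j<k$. With the best signs for a given $x$, we thus have
\[
\lim_{R\to\infty}\ip{f_x}{T_g^H(\Delta)f_x}=\frac1{n^2}\sum_{k=2}^n\Big|\sum_{j<k}\omega_jh_{xj}\Big| .
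\]
If the $\omega_j$ are independent and uniform, Khintchine's inequality shows that the $k$-th absolute value has mean at least $\sqrt{(k-1)/3}$. For some choice of $\omega$, the sum of these limits over $x$ is therefore at least $2c\sqrt n$. For large $R$ and then small $t>0$, the pair $H,H+t\Delta$ has $\|w\|_p\ge n^{1/p-1}\|w\|_1\ge c\,t\,n^{1/p-1/2}$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{The most affected vertices}

Let $w_{(1)}\ge\dots\ge w_{(n)}$ be the displacements in decreasing order.

\begin{corollary}\label{cor:topk}
Let $L,L'$ be normalized Laplacians on $n$ vertices with $\|L-L'\|\le\eps$, where $0<\eps\le1$. Put $\ell=1+\log\min\{n,1+1/\eps\}$. For $1\le k\le n$,
\[
\frac1k\sum_{j=1}^kw_{(j)}\le61\,\eps\sqrt{\ell\,\min\{\ell,\log(en/k)\}} .
\]
For all $n\ge16$, $k$ and $\eps$, weighted graphs attain this bound up to an absolute constant.
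\end{corollary}

\begin{proof}
Take $p=2\log(en/k)$. The left side is at most $k^{-1/p}\|w\|_p\le\sqrt e\,n^{-1/p}\|w\|_p$. We apply Theorem~\ref{thm:free} and note that $26\sqrt{2e}<61$. For the lower bound, Theorem~\ref{thm:sharp}(b) with $u=\min\{\ell,\log(en/k)\}$ provides at least $k/(4e)$ vertices with $w_x\ge c\eps\sqrt{\ell u}$.
\end{proof}

Applied vertex by vertex, the estimates of \cite{AP} give $O(\eps\ell)$ for every $k$. Corollary~\ref{cor:topk} shows that the mean displacement is $O(\eps\sqrt\ell)$, and that the displacements have a sub-Gaussian tail at this scale.

\subsection{Rewiring edges}

Suppose that two unweighted $r$-regular graphs on the same $n$ vertices have edge sets whose symmetric difference has size $k\ge1$. Then $\|L-L'\|_F^2=2k/r^2$, and \eqref{eq:HW} gives
\[
\sum_xw_x^2\le\frac{2k(1+\log_2n)}{r^2}.
\]
A bounded number of edits can thus move only $O(\log n)$ signatures by a fixed amount. If $k=\eta\,nr/2$ is a fraction $\eta$ of the number of edges, Theorem~\ref{thm:free} with $p=2$ and $\eps=\sqrt{\eta/r}$ gives
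\[
\Big(\frac1n\sum_xw_x^2\Big)^{1/2}\le37\sqrt{\frac\eta r\,\log\Big(e+e\sqrt{r/\eta}\Big)} .
\]
This tends to zero with $\eta$, uniformly in $n$. An estimate in the operator norm cannot detect this, because $\|L-L'\|\ge1/r$ as soon as one edge differs.

\section{Conclusion and Future Work}

We have determined the order of the Lipschitz constant of the full family of power spectrum signatures in each Schatten norm. For fixed $p$, it is $n^{1/p-1/2}$ when $p<2$, $\sqrt{\log n}$ when $2\le p<\infty$, and $\log n$ when $p=\infty$. For the Frobenius norm, it is exactly $\sqrt{1+\log_2n}$ when $n$ is a power of two.

Several questions remain. For other values of $n$, our results place the best constant in \eqref{eq:HW} between $1+\lfloor\log_2n\rfloor$ and $1+\log_2n$. Our upper and lower bounds for $p<2$ do not match uniformly as $p$ approaches $2$. Finally, the extremal graphs have edge weights on many scales, and we do not know whether the logarithmic factors are needed for unweighted graphs of bounded degree.

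\appendix

\section{Trace Inequality Lemmas}\label{app}

Throughout, $1<q<2$ and $k_q=q\sin((q-1)\pi)/\pi$. We use the standard formula
\begin{equation}\label{eq:power}
qz^{q-1}=k_q\int_0^\infty u^{q-2}\frac z{z+u}\,du=k_q\int_0^\infty u^{q-1}\Big(\frac1u-\frac1{z+u}\Big)du\qquad(\re z>0).
\end{equation}
For a positive definite $\rho$ and a Hermitian $B$, let $G_u=(\rho+uI)^{-1/2}$ and define
\[
\Gamma_\rho(B)=\int_0^\infty\|G_uBG_u\|_F^2\,du,\qquad\Lambda_\rho(B)=k_q\int_0^\infty u^{q-1}\|G_uBG_u\|_F^2\,du .
\]
The form $\Gamma_\rho$ is known as the Kubo--Mori metric.

\begin{lemma}\label{lem:hessian}
Let $\rho$ be positive definite, and let $Y,B,B'$ be Hermitian. At $t=0$, we have
\[
\frac{d^2}{dt^2}\Ent(\rho+tB)=-\Gamma_\rho(B),\qquad\frac{d^2}{dt^2}\Tr(\rho+tB)^q=\Lambda_\rho(B),
\]
and
\[
\Big|\frac{d^2}{dt^2}\Tr\big(\rho+\ii Y+t(B+\ii B')\big)^q\Big|\le\Lambda_\rho(B)+\Lambda_\rho(B').
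\]
\end{lemma}

\begin{proof}
Put $Z=\rho+\ii Y$ and $W=B+\ii B'$. For $\varphi$ holomorphic on the right half-plane, the derivative of $\Tr\varphi(Z+tW)$ is $\Tr(W\varphi'(Z+tW))$. Differentiating once more by means of \eqref{eq:power} gives
\[
\frac{d^2}{dt^2}\Big|_{t=0}\Tr(Z+tW)^q=k_q\int_0^\infty u^{q-1}\Tr\Big[\big(W(Z+uI)^{-1}\big)^2\Big]du .
\]
For $Y=B'=0$, this is the second identity. The first follows in the same way from the formula $\log z=\int_0^\infty\big(\frac1{1+u}-\frac1{z+u}\big)du$.

In general, $(Z+uI)^{-1}=G_uC_uG_u$, where $C_u=(I+\ii G_uYG_u)^{-1}$ has norm at most one. The trace under the integral is $\Tr[(G_uWG_uC_u)^2]$. Its modulus is at most
\[
\|G_uWG_u\|_F^2=\|G_uBG_u\|_F^2+\|G_uB'G_u\|_F^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:subadd}
Let $\sigma_1,\dots,\sigma_n$ be positive definite with $\sum_x\sigma_x=I$, and let $B_1,\dots,B_n$ be Hermitian. Let $a_x\ge0$ be not all zero, and put $\rho=\sum_xa_x\sigma_x$. Then
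\[
\Lambda_\rho\Big(\sum_xa_xB_x\Big)\le q(q-1)\sum_xa_x^q\,\Gamma_{\sigma_x}(B_x).
\]
\end{lemma}

\begin{proof}
We use Lieb's theorem \cite{Lieb} that $(\sigma,B)\mapsto\Gamma_\sigma(B)$ is jointly subadditive, and recall a short proof (compare \cite{LR}). In an eigenbasis of $\sigma$, with eigenvalues $r_j$,
\[
\Gamma_\sigma(B)=\sum_{j,k}\int_0^\infty\frac{|B_{jk}|^2\,du}{(r_j+u)(r_k+u)}=\int_0^1\sum_{j,k}\frac{|B_{jk}|^2}{sr_j+(1-s)r_k}\,ds .
\]
The last integrand is the supremum, over all matrices $X$, of
\[
2\re\Tr(X^*B)-s\Tr(X^*\sigma X)-(1-s)\Tr(X\sigma X^*).
\]
This expression is linear in $(\sigma,B)$, so the supremum is subadditive.

Now let $B=\sum_xa_xB_x$. For $\tau>0$ we have $\rho+\tau I=\sum_x(a_x+\tau)\sigma_x$. Subadditivity and scaling give
\[
\Gamma_{\rho+\tau I}(B)\le\sum_x\frac{a_x^2}{a_x+\tau}\,\Gamma_{\sigma_x}(B_x).
\]
On the other hand, writing $u^{q-1}=(q-1)\int_0^u\tau^{q-2}d\tau$ and exchanging the integrals, we find
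\[
\Lambda_\rho(B)=(q-1)k_q\int_0^\infty\tau^{q-2}\,\Gamma_{\rho+\tau I}(B)\,d\tau .
\]
The result follows, since $k_q\int_0^\infty\tau^{q-2}\frac{a^2}{a+\tau}\,d\tau=qa^q$ by \eqref{eq:power}.
\end{proof}

\begin{lemma}\label{lem:lower}
For a positive definite $\rho$ and a Hermitian $Y$,
\[
\Psi(\rho,Y)\ge\frac{q-1}2\big(\|Y\|_{S_q}^q-\Tr\rho^q\big).
\]
\end{lemma}

\begin{proof}
Consider first the scalar function $\psi(r,y)=r^q-\re(r+\ii y)^q$ for $r>0$. It is even in $y$ and vanishes at $y=0$. For $y\ge0$ and $z=r+\ii y$,
\[
\partial_y\psi(r,y)=q|z|^{q-1}\sin\big((q-1)\arg z\big)\ge0 .
\]
If $y\ge r$, then $\pi/4\le\arg z\le\pi/2$. The inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ then gives $\partial_y\psi\ge\frac{q-1}2\,qy^{q-1}$. Hence $\psi(r,y)\ge\frac{q-1}2(|y|^q-r^q)$ for all real $y$.

For matrices, work in a basis in which $Y$ is diagonal, with entries $y_j$. By Lemma~\ref{lem:hessian} with $B'=0$, the function $\rho\mapsto\Psi(\rho,Y)$ is convex. It is also invariant under conjugation by diagonal unitaries. Averaging over these conjugations replaces $\rho$ by its diagonal, so
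\[
\Psi(\rho,Y)\ge\sum_j\psi(\rho_{jj},y_j)\ge\frac{q-1}2\Big(\sum_j|y_j|^q-\sum_j\rho_{jj}^q\Big).
\]
Finally, $\sum_j\rho_{jj}^q\le\Tr\rho^q$, because pinchings contract Schatten norms.
\end{proof}

\end{document}
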